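\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand*{\wt}{\widetilde}
\newcommand*{\bg}{\bar\gamma}
\newcommand*{\R}{\mathbb R}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cC}{\mathcal C}
\newcommand*{\cQ}{\mathcal Q}
\newcommand*{\cU}{\mathcal U}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}

\title{Optimal execution and overshooting\\with general impact decay and\\geometric Brownian market depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
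Solvable models of trade execution in continuous time typically allow either stochastic market depth or non-exponential decay of the price impact.
We solve the problem for a general, possibly singular or self-exciting, decay kernel when the depth is a geometric Brownian motion with deterministic coefficients and the costs satisfy a coercivity condition.
The noise in the depth acts as an endogenous risk aversion, determined by one scalar equation.
The rescaled optimal position solves a linear stochastic Volterra equation whose kernel consists of deterministic optimal schedules.

We then ask when the position overshoots its target.
For smooth kernels, positive instantaneous costs and nondegenerate noise, we give a necessary and sufficient criterion.
If, for instance, the depth is a martingale, overshooting never occurs for completely monotone kernels, including power laws.
Under the assumptions of the criterion it does occur for convex kernels whose memory is shorter than the horizon, however small the noise.
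For power-law decay, martingale depth with constant volatility and no further costs, we obtain the long-horizon execution costs in closed form.

\smallskip
\emph{Keywords:} optimal trade execution; stochastic market depth; decay kernel; negative resilience; overshooting; stochastic Volterra equation.

\smallskip
\emph{2020 MSC:} Primary: 91G10; 93E20; 60H20. Secondary: 45D05.
\end{abstract}

\section*{Introduction}

A trader who unwinds a large position moves the price, and the effect of each order outlasts the order itself.
A model must specify how strongly the price reacts, which is the market depth, and how the reaction evolves afterwards, which is the decay kernel.
The literature on linear transient impact falls into two groups, according to which of the two is treated in generality.

In the first group the depth is deterministic and the kernel is general.
The motivation is the empirical power-law decay of price impact, see Bouchaud et al.\ \cite{BGPW}.
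Alfonsi et al.\ \cite{ASS} and Gatheral et al.\ \cite{GSS} show that convex nonincreasing kernels lead to monotone optimal strategies.
Abi Jaber and Neuman \cite{AN} solve the problem with general deterministic kernels and trading signals.

In the second group the depth is stochastic, and the decay is exponential as in Obizhaeva and Wang \cite{OW}, at a possibly time-dependent rate called resilience.
See Fruth et al.\ \cite{FSU} and Ackermann et al.\ \cite{AKUcadlag,AKU,AKULQ}.
All past trades can then be summarized in one state variable.
Within this group, Ackermann, Kruse and Urusov \cite{AKU} study whether a seller should ever overshoot the target and go short.
When the coefficients are independent of the Brownian motion that drives the depth, they show that nonnegative resilience excludes this, whereas negative resilience near the horizon produces it.
They point to the same pattern in Horst and Kivman \cite{HK} and Fu et al.\ \cite{FHX}, which suggests that overshooting is a signature of self-exciting price impact.

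\medskip
Two questions arise.
What is the optimal strategy when the depth is stochastic and the decay is not exponential?
And does the link between overshooting and self-excitation persist?
We address both when the price impact process $\gamma$, the reciprocal of the depth, satisfies $d\gamma_t=\gamma_t(\mu_t\,dt+\sigma_t\,dW_t)$ with deterministic $\mu$ and $\sigma$.
We assume a coercivity condition that extends the condition $2\rho+\mu-\sigma^2\ge\bar\eps$ of \cite{AKU}.
The results are as follows.

\begin{enumerate}[(1)]
\item \emph{Solution} (Theorems~\ref{th:char} and~\ref{th:main}).
Consider the deterministic book with price impact $\bg_t=1/E[1/\gamma_t]$.
Let $p_s/2$ be the minimal cost of selling one share on $[s,T]$ in this book, under an additional running penalty $\sigma_t^2p_t/2$ on the squared position.
This is an equation for the scalar function $p$, and we take its largest solution.
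The minimal cost of selling $x$ shares in the stochastic book is $p_0x^2/2$.
The optimal strategy is an explicit Wiener chaos series in the deterministic optimal schedules.

\item \emph{A criterion for overshooting} (Theorem~\ref{th:crit}).
For smooth kernels, continuous positive instantaneous costs and $\inf|\sigma|>0$, overshooting occurs if and only if a certain deterministic kernel takes a negative value.

\item \emph{No overshooting for power laws} (Theorem~\ref{th:log}).
Suppose that the impact decays according to a function $g\ge0$ of the elapsed time, that $-g'$ is log-convex, and that $\bg$ is nondecreasing and convex.
Then the optimal position never changes sign.
This covers all nonconstant, locally integrable, completely monotone kernels when $\mu-\sigma^2$ is a nonnegative constant.

\item \emph{A second cause of overshooting} (Proposition~\ref{pr:over}).
In the setting of (2), self-excitation at the horizon produces overshooting.
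If $\bg$ is nondecreasing, so does a convex kernel whose memory is shorter than the horizon, although the same kernel never overshoots when $\sigma=0$.

\item \emph{Closed-form costs} (Propositions~\ref{pr:long} and~\ref{pr:power}).
For $g(t)=t^{-\alpha}$ with $\alpha\in(0,1)$, constant $\mu=\sigma^2>0$ and no further costs, the optimal strategy is absolutely continuous.
As $T\to\infty$, its costs tend to an explicit multiple of $\gamma_0|\sigma|^{2\alpha}x^2$.
\end{enumerate}

Our framework is narrower than that of \cite{AKU} in two respects: the coefficients are deterministic and the initial deviation is zero.
Mean-reverting depth is not covered.

\medskip
We now place the results in the literature.
The closest work that we know of is Baude et al.\ \cite{BCM}.
For automated market makers with a geometric Brownian price, they derive a matrix recursion in discrete time for finite sums of exponentials, and they observe numerically that the schedules resemble risk-averse ones.
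In our model, (1) makes this resemblance exact.

In finite-dimensional linear-quadratic control, it is classical that multiplicative noise adds a term to the state weight in the Riccati equation, see Wonham \cite{Won}.
General linear-quadratic Volterra problems are characterized by infinite-dimensional Riccati equations in Abi Jaber et al.\ \cite{AMP} and Hamaguchi and Wang \cite{HW}.
Our problem has a terminal constraint and need not have any instantaneous control cost.
What makes it solvable is that, after a change of measure, the noise acts on the position alone.

Nonnegativity of stochastic Volterra equations is studied in Abi Jaber et al.\ \cite{ALP,AAS} and Alfonsi \cite{Alf} for a given kernel, and our criterion is of the resolvent type used there.
Here the kernel is the output of an optimization problem with a time-dependent penalty.
The main work behind (3) is to show that log-convexity survives this optimization.
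That step was suggested by the way Wiener--Hopf factors inherit properties of a L\'evy measure, as in Rogers \cite{Rog}.
The passage from log-convexity to a positive resolvent goes back to Kaluza \cite{Kal}; see also \cite{GLS}.

Section~\ref{sec:prob} sets up the model and Section~\ref{sec:sol} solves it.
Section~\ref{sec:over} is devoted to overshooting, and Section~\ref{sec:cs} contains case studies.

\section{Problem formulation}\label{sec:prob}

Fix $T>0$ and a Brownian motion $W$ with its augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$.
We write $\|\cdot\|$ for the norm of $L^2=L^2(0,T)$.
The letters $c$ and $C$ denote positive constants that do not depend on time variables.

The inputs are a number $\gamma_0>0$, bounded Borel functions $\mu,\sigma\colon[0,T]\to\R$ and $\eta,\lambda\colon[0,T]\to[0,\infty)$, and a Borel \emph{decay kernel} $G(t,s)$, $0\le s<t\le T$.
We assume that $|G(t,s)|\le\bar g(t-s)$ for some $\bar g\in L^1(0,T)$.
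The \emph{price impact process} and its harmonic mean are
\[
d\gamma_t=\gamma_t(\mu_t\,dt+\sigma_t\,dW_t),\qquad
\bg_t=\frac1{E[1/\gamma_t]}=\gamma_0\exp\Big(\int_0^t(\mu_s-\sigma_s^2)\,ds\Big).
\]
The depth $1/\gamma$ is a martingale exactly when $\bg$ is constant.

For $x\in\R$, let $\cA(x)$ consist of the processes $X_t=x+\int_0^tv_s\,ds$ with $v$ progressively measurable, $E\int_0^T\gamma_tv_t^2\,dt<\infty$ and $X_T=0$.
The \emph{deviation} of the price from an unaffected martingale price, and the expected costs, are
\begin{equation}\label{eq:J}
D_t=\int_0^tG(t,s)\gamma_sv_s\,ds,\qquad
J(X)=E\int_0^T\Big(D_tv_t+\frac{\eta_t\gamma_t}2v_t^2+\frac{\lambda_t\gamma_t}2X_t^2\Big)dt.
\end{equation}
The instantaneous cost $\eta$ and the risk weight $\lambda$ may vanish.
The model of \cite{AKU} has $\eta=\lambda=0$ and $G(t,s)=\exp(-\int_s^t\rho_r\,dr)$.
For a general kernel, negative resilience means $\partial_tG>0$.

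As in \cite{AKULQ}, the infimum of $J$ may be attained only after completing the set of strategies.
We therefore call a progressively measurable process $X^*$ the \emph{optimal strategy} if
\[
E\int_0^T\gamma_t(X^j_t-X_t^*)^2\,dt\to0\quad\text{for every minimizing sequence }(X^j)\subset\cA(x).
\]

Put $a_t=\eta_t\bg_t$ and $K(t,s)=K(s,t)=\bg_sG(t,s)$ for $s<t$.
For $u\in L^2$ define
\[
\cQ(u)=\int_0^Ta_tu_t^2\,dt+\int_0^T\!\!\int_0^TK(t,s)u_tu_s\,ds\,dt,\qquad (Iu)_t=-\int_t^Tu_s\,ds.
\]
By Young's inequality, $\cQ$ is a bounded quadratic form.
Throughout the paper we assume that there is $\eps>0$ with
\begin{equation}\label{eq:A}
\cQ(u)\ge\eps\|Iu\|^2\quad\text{for all }u\in L^2.
\end{equation}
For any kernel, this holds once $\inf\eta$ is large enough.
The next lemma gives two cases that need no instantaneous costs.

\begin{lemma}\label{le:A}
Condition \eqref{eq:A} holds in each of the following cases.
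\begin{enumerate}[(i)]
\item $G(t,s)=\exp(-\int_s^t\rho_r\,dr)$ with $\rho$ bounded and $\inf(2\rho+\mu-\sigma^2)>0$.
\item $G(t,s)=g(t-s)$, where $g\colon(0,\infty)\to[0,\infty)$ is convex, nonincreasing, nonconstant and integrable at $0$, and $\bg$ is nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $\eta=0$.

(i) Put $m=\mu-\sigma^2$ and $d_t=\int_0^tK(t,s)u_s\,ds$, so that $\bg u=d'+\rho d$.
Integration by parts gives
\begin{equation}\label{eq:exp}
\cQ(u)=\frac{d_T^2}{\bg_T}+\int_0^T(2\rho+m)\frac{d^2}{\bg}\,dt,\qquad
(Iu)_t=\frac{d_t}{\bg_t}-\frac{d_T}{\bg_T}-\int_t^T(\rho+m)\frac d{\bg}\,ds,
\end{equation}
and \eqref{eq:A} follows.

(ii) We have $g(t)=g(\infty)+\int(r-t)^+g''(dr)$, where $g''$ is a nonzero measure on $(0,\infty)$.
Extending $u$ by zero, we obtain
\begin{equation}\label{eq:q}
q(u):=\iint g(|t-s|)u_tu_s\,ds\,dt=g(\infty)\Big(\int u\Big)^2+\int g''(dr)\int_\R\Big(\int_t^{t+r}u\Big)^2dt.
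\end{equation}
Splitting $[t,T]$ into intervals of length $r$ shows that $\|Iu\|^2\le\lceil T/r\rceil^2\int_\R(\int_t^{t+r}u)^2dt$.
Hence $q(u)\ge c\|Iu\|^2$.
Finally, $\cQ(u)=\gamma_0q(u)+\int_0^Tq(u\one_{[r,T]})\,d\bg_r\ge\gamma_0q(u)$.
\end{proof}

We will work with
\[
Z=\gamma/\bg,\qquad d\wt P=Z_T^{-1}dP,\qquad B_t=W_t+\int_0^t\sigma_s\,ds.
\]
The process $1/Z$ is the stochastic exponential of $-\int\sigma\,dW$.
So $B$ is a $\wt P$-Brownian motion, it generates $(\mathcal F_t)$, and $dZ=\sigma Z\,dB$.

\begin{lemma}\label{le:change}
The substitution $u=Zv$, $y=ZX$ identifies $\cA(x)$ with the set of progressively measurable pairs $(u,y)$ such that $\wt E\|u\|^2<\infty$ and
\begin{equation}\label{eq:state}
dy_t=u_t\,dt+\sigma_ty_t\,dB_t,\qquad y_0=x,\quad y_T=0.
\end{equation}
Moreover,
\begin{equation}\label{eq:JQ}
2J(X)=\wt E\Big[\cQ(u)+\int_0^T\lambda_t\bg_ty_t^2\,dt\Big],\qquad y_t=\wt E[(Iu)_t\mid\mathcal F_t].
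\end{equation}
In particular, $\wt Ey_t^2\le(T-t)\wt E\|u\|^2$ and $2J(X)\ge\eps\wt E\|y\|^2$.
\end{lemma}

\begin{proof}
The product rule gives \eqref{eq:state}.
For $s\le t$ we have $\gamma_sv_sv_t=Z_t^{-1}\bg_su_su_t$ and $\gamma_tX_t^2=Z_t^{-1}\bg_ty_t^2$.
Standard estimates for \eqref{eq:state} give $\wt E\sup_ty_t^2<\infty$.
Hence all integrals in \eqref{eq:J} converge absolutely, and the first formula in \eqref{eq:JQ} holds.
The second holds because $y_T=0$ and $\int\sigma y\,dB$ is a martingale.
The last claims follow from Jensen's inequality and \eqref{eq:A}.
\end{proof}

\begin{remark}
Diffusive resilience, as in \cite{AKULQ}, can be reduced to our setting.
Let $N$ be the stochastic exponential of $\int\zeta\,dW$ for a bounded deterministic $\zeta$, and replace $G(t,s)$ in \eqref{eq:J} by $G(t,s)N_t/N_s$.
Under the measure $N_T\,dP$, the costs are again of the form \eqref{eq:J}, with $\gamma/N$ in place of $\gamma$.
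This process has drift $\mu$ and volatility $\sigma-\zeta$.
The choice $\zeta=\sigma/2$ covers deviations of the form $\int_0^t\sqrt{\gamma_t\gamma_s}\,g(t-s)\,dX_s$.
\end{remark}

\section{Solution of the trade execution problem}\label{sec:sol}

We first introduce a family of deterministic problems and the equation that selects one of them.
We then build the optimal strategy from its solutions.

\subsection{Characteristic equation}

Let $\cC$ be the set of Borel functions $\ell\colon[0,T)\to[0,\infty)$ with $\sup_t(T-t)\ell_t<\infty$.
For $\ell\in\cC$ and $s\in[0,T)$ put
\begin{gather*}
\cU_s=\Big\{u\in L^2:u=0\text{ on }[0,s),\ \int_0^Tu_t\,dt=-1\Big\},\\
\cQ_s^\ell(u)=\cQ(u)+\int_s^T\ell_t(Iu)_t^2\,dt,\qquad V_s[\ell]=\inf_{u\in\cU_s}\cQ_s^\ell(u).
\end{gather*}
The form $\cQ^\ell_s$ is bounded because $(Iu)_t^2\le(T-t)\|u\|^2$.
Selling at a constant rate gives
\begin{equation}\label{eq:lin}
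(T-s)V_s[\ell]\le\|\cQ\|+\int_s^T(T-t)\ell_t\,dt.
\end{equation}

\begin{lemma}\label{le:det}
Let $\ell\in\cC$.
\begin{enumerate}[(i)]
\item For each $s<T$ there is $S(\cdot,s)\in L^2(s,T)$ such that, for all $u\in L^2$ vanishing on $[0,s)$ and with $z=-\int u$,
\begin{equation}\label{eq:gap}
\cQ_s^\ell(u)-V_s[\ell]z^2\ge\eps\int_s^T\big((Iu)_t-zS(t,s)\big)^2dt.
\end{equation}
\item If $\inf\eta>0$, then $\cQ\ge c\|\cdot\|^2$, and the infimum $V_s[\ell]$ is attained at a unique $\xi^s\in\cU_s$.
The map $s\mapsto\xi^s\in L^2$ is continuous, and
\begin{equation}\label{eq:xi}
\|\xi^s\|^2\le C/(T-s),\quad s\in[0,T).
\end{equation}
\item $V[\ell]\in\cC$, and $S$ has a jointly measurable version.
\end{enumerate}
\end{lemma}

We call $S(\cdot,s)$ the \emph{schedule} for the penalty $\ell$.
By \eqref{eq:gap}, it equals $I\xi^s$ on $[s,T]$ whenever a minimizer $\xi^s$ exists.

\begin{proof}
(i) For $z=0$ this is \eqref{eq:A}, so we may assume $z=1$.
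Let $(u^j)$ be a minimizing sequence.
By the parallelogram identity and \eqref{eq:A}, $Iu^j$ converges in $L^2(s,T)$ to some $S(\cdot,s)$.
For $r\in(0,1)$,
\[
V_s[\ell]\le\cQ_s^\ell(ru+(1-r)u^j)=r\cQ_s^\ell(u)+(1-r)\cQ_s^\ell(u^j)-r(1-r)\cQ_s^\ell(u-u^j).
\]
Apply \eqref{eq:A} to the last term and let $j\to\infty$.
Then subtract $V_s[\ell]$, divide by $r$, and let $r\downarrow0$.

(ii) The integral operator with kernel $K$ is compact, since by Young's inequality it is the norm limit of the operators with kernels $K\one_{\{|K|\le j\}}$.
Suppose that $\|u^j\|=1$ and $\cQ(u^j)\to0$.
Then $u^j\to0$ weakly by \eqref{eq:A}, and compactness gives $\int a(u^j)^2\to0$, a contradiction.
So $\cQ\ge c\|\cdot\|^2$, and \eqref{eq:xi} follows from \eqref{eq:lin}.

On $\cU_s$, the forms $\cQ_s^\ell$ and $\cQ_0^\ell$ differ by the constant $\int_0^s\ell$.
Let $\mathsf A$ be the self-adjoint operator of $\cQ_0^\ell$, let $\Pi_s$ be multiplication by $\one_{[s,T]}$, and put $\mathsf A_s=\Pi_s\mathsf A\Pi_s+1-\Pi_s$.
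Then
\[
\xi^s=-\mathsf A_s^{-1}\one_{[s,T]}\big/\langle\one_{[s,T]},\mathsf A_s^{-1}\one_{[s,T]}\rangle.
\]
The operators $\mathsf A_s$ are uniformly coercive and strongly continuous in $s$.
Hence $\mathsf A_s^{-1}$ is strongly continuous, and $\xi^s$ is continuous.

(iii) As $j\to\infty$, the minimizers for $\eta+1/j$ form a minimizing sequence for $\eta$.
Thus $V_s[\ell]$ and $S(\cdot,s)\one_{[s,T]}\in L^2$ are pointwise limits of continuous functions of $s$.
The required bound is \eqref{eq:lin}.
\end{proof}

The \emph{characteristic equation} is
\begin{equation}\label{eq:char}
p_s=V_s[\lambda\bg+\sigma^2p],\quad s\in[0,T).
\end{equation}
Its right-hand side involves $p$ only on $[s,T)$, so it is a backward equation for a scalar function.

\begin{theo}\label{th:char}
Under \eqref{eq:A}, equation \eqref{eq:char} has a largest solution $p$ in $\cC$.
If $\inf\eta>0$, it is the only solution in $\cC$.
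The solutions $p^\delta$ for $\eta+\delta$ decrease to $p$ as $\delta\downarrow0$.
\end{theo}

\begin{proof}
Write $\Phi(f)=V[\lambda\bg+\sigma^2f]$.
This map is monotone on $\cC$.
It commutes with decreasing limits, by dominated convergence and an exchange of infima.
By \eqref{eq:lin},
\[
(T-s)\Phi(f)_s\le C+C\int_s^T(T-t)f_t\,dt,
\]
and one constant $C$ serves for all $\eta+\delta$ with $\delta\in[0,1]$.
Hence $f_s=Ce^{C(T-s)}/(T-s)$ satisfies $\Phi(f)\le f$.
By Gronwall's lemma, $f$ dominates every solution in $\cC$.
So the iterates $\Phi^j(f)$ decrease to the largest solution $p$.

The same iteration shows that $p^\delta\ge p$ and that $p^\delta$ is monotone in $\delta$.
After exchanging infima once more, $\lim_{\delta\downarrow0}p^\delta$ solves \eqref{eq:char}, and therefore equals $p$.

Let $\inf\eta>0$ and let $\hat p\le p$ be another solution.
Insert its minimizer $\xi^s$ into the problem defining $p_s$.
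By \eqref{eq:xi}, this gives $(T-s)(p_s-\hat p_s)\le C\int_s^T(T-t)(p_t-\hat p_t)\,dt$, so $\hat p=p$.
\end{proof}

From now on, $p$ is the largest solution, $\ell=\lambda\bg+\sigma^2p$, and $S$ and $\xi^s$ belong to this $\ell$.

\subsection{Representation of the optimal strategy}

\begin{theo}\label{th:main}
Assume \eqref{eq:A} and let $x\in\R$.
\begin{enumerate}[(i)]
\item The minimal costs are $\inf_{X\in\cA(x)}J(X)=\frac12p_0x^2$.
\item The optimal strategy exists and equals $X^*=\bg y^*/\gamma$, where $y^*$ solves
\begin{equation}\label{eq:sve}
y_t=xS(t,0)+\int_0^tS(t,s)\sigma_sy_s\,dB_s\quad\text{for a.e.\ }t.
\end{equation}
The solution is unique among progressively measurable processes for which the integrand is $\wt P\otimes ds$-square integrable for a.e.\ $t$.
With $s_0=0$, it is given by
\begin{equation}\label{eq:chaos}
y^*_t=xS(t,0)+x\sum_{j\ge1}\ \int\limits_{0<s_1<\dots<s_j<t}S(t,s_j)\prod_{i=1}^j\sigma_{s_i}S(s_i,s_{i-1})\,dB_{s_1}\cdots dB_{s_j}.
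\end{equation}
\item If the minimizers $\xi^s$ exist and satisfy \eqref{eq:xi}, in particular if $\inf\eta>0$, then $X^*\in\cA(x)$ and $X^*$ attains the infimum.
\end{enumerate}
\end{theo}

Taking expectations gives $E[X_t^*]=\wt E[y_t^*]=xS(t,0)$.
On average, the trader therefore follows the deterministic schedule with the additional risk aversion $\sigma^2p$.
Equation \eqref{eq:sve} describes the fluctuations: a shock to the depth at time $s$ is handled as a new order of size $\sigma_sy_s\,dB_s$, which is executed along $S(\cdot,s)$.

\begin{proof}
\textbf{1.} We decompose the costs of an arbitrary $X\in\cA(x)$.
Regard $u$ as an $L^2$-valued random variable.
Martingale representation gives
\[
u=\bar u+\int_0^T\hat u^s\,dB_s,
\]
with $\bar u\in L^2$ and a predictable, square integrable, $L^2$-valued integrand $\hat u^s$.
Since $u\one_{[0,r]}$ is $\mathcal F_r$-measurable for each $r$, the function $\hat u^s$ vanishes on $[0,s)$.
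From $0=x+\int_0^Tu\,dt+\int_0^T\sigma y\,dB$ and uniqueness of the representation, we obtain
\[
\int_0^T\bar u_t\,dt=-x,\qquad\int_0^T\hat u^s_t\,dt=-\sigma_sy_s.
\]
By \eqref{eq:JQ},
\begin{equation}\label{eq:yrep}
y_t=(I\bar u)_t+\int_0^t(I\hat u^s)_t\,dB_s.
\end{equation}
We apply the It\^o isometry to $\cQ(u)$ and to $y_t^2$, which yields
\[
2J(X)+\wt E\int_0^T\sigma_s^2p_sy_s^2\,ds=\wt E\Big[\cQ(u)+\int_0^T\ell_ty_t^2\,dt\Big]=\cQ_0^\ell(\bar u)+\wt E\int_0^T\cQ_s^\ell(\hat u^s)\,ds.
\]
All terms are finite, because $p\in\cC$ and $\wt Ey_s^2\le C(T-s)$.
Thus
\begin{equation}\label{eq:id}
2J(X)-p_0x^2=\big[\cQ_0^\ell(\bar u)-p_0x^2\big]+\wt E\int_0^T\big[\cQ_s^\ell(\hat u^s)-p_s(\sigma_sy_s)^2\big]ds.
\end{equation}
Since $p_s=V_s[\ell]$, inequality \eqref{eq:gap} applies to both brackets:
\begin{equation}\label{eq:low}
\frac{2J(X)-p_0x^2}{\eps}\ge\|I\bar u-xS(\cdot,0)\|^2+\wt E\int_0^T\!\!\int_s^T\big((I\hat u^s)_t-S(t,s)\sigma_sy_s\big)^2dt\,ds.
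\end{equation}

\textbf{2.} Under the hypothesis of (iii), we construct a minimizer.
The map $s\mapsto\xi^s$ is measurable, since its pairings with smooth functions can be expressed through $S$.
Moreover, $S(t,s)^2\le C(T-t)/(T-s)\le C$.
Picard iteration therefore gives a solution $y$ of \eqref{eq:sve} with $\sup_t\wt Ey_t^2<\infty$.
The function $f_t=\wt Ey_t^2/(T-t)$ satisfies $f_t\le C+C\int_0^tf$, so it is bounded.
Together with \eqref{eq:xi}, this shows that
\begin{equation}\label{eq:u}
u=x\xi^0+\int_0^T\sigma_sy_s\,\xi^s\,dB_s
\end{equation}
satisfies $\wt E\|u\|^2<\infty$.
It has a progressively measurable version, as $\xi^s$ vanishes on $[0,s)$.
Since $\int_0^t\xi^s=S(t,s)-1$ for $t\ge s$, we get $\int_0^tu=y_t-x-\int_0^t\sigma y\,dB$ and $y_T=0$.
So $y/Z\in\cA(x)$.
Both brackets in \eqref{eq:id} vanish for this strategy, and hence it is a minimizer with costs $\frac12p_0x^2$.

\textbf{3.} Let $J^\delta$ denote the costs for $\eta+\delta$.
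By Step~2 and Theorem~\ref{th:char},
\[
\inf J=\inf_{\delta>0}\inf J^\delta=\inf_{\delta>0}\tfrac12p_0^\delta x^2=\tfrac12p_0x^2,
\]
which proves (i).

Let $(X^j)$ be a minimizing sequence.
The parallelogram identity gives $J(X^i-X^j)\to0$.
By Lemma~\ref{le:change}, $y^j=ZX^j$ converges in $L^2(\wt P\otimes dt)$ to some $y^*$.
Write $y_t^*=\wt Ey_t^*+\int_0^tz(t,s)\,dB_s$.
By the It\^o isometry, the means and the integrands in \eqref{eq:yrep} converge in mean square to $\wt Ey^*$ and $z$.
Along an a.e.\ convergent subsequence, \eqref{eq:low} then shows that $\wt Ey_t^*=xS(t,0)$ and $z(t,s)=S(t,s)\sigma_sy_s^*$.
So $y^*$ solves \eqref{eq:sve}.

For any solution in the stated class, \eqref{eq:sve} expresses the $j$-th chaos component through the $(j-1)$-th.
This gives \eqref{eq:chaos} and uniqueness, so $y^*$ does not depend on the sequence.
Since $E\int\gamma(X^j-X^*)^2dt=\wt E\int\bg(y^j-y^*)^2dt$, we obtain (ii).
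Step~2 now gives (iii).
\end{proof}

\section{Overshooting the target}\label{sec:over}

In this section $x>0$.
Optimal strategies may be continuous, so we use a notion that does not refer to jumps.

\begin{defi}
\emph{Overshooting} is optimal if $(P\otimes dt)(X^*<0)>0$.
\end{defi}

\subsection{A necessary and sufficient criterion}

We call the book \emph{regular} if $\eta$ is continuous and strictly positive, and $G$ and $\partial_tG$ are continuous on $\{0\le s\le t\le T\}$.
In a regular book we put
\[
k(t,s)=-\bg_s\,\partial_tG(t,s).
\]
For $z\in\{0,1\}$, consider the minimizer $f$ of $\cQ_s^\ell(f)+2z\int_s^TK(t,s)f_t\,dt$ over $\cU_s$.
For $z=0$ it is $\xi^s$.
For $z=1$ we denote it by $w^s$ and put $\varphi(t,s)=(Iw^s)_t$ for $t\ge s$.
This is the best way to resell one share that was bought at time $s$.
The first-order condition states that
\begin{equation}\label{eq:foc}
F(t)=a_tf_t+zK(t,s)+\int_s^TK(t,r)f_r\,dr+\int_t^T\ell_r(If)_r\,dr
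\end{equation}
is constant on $[s,T]$.
The last integral converges because $|(If)_r|\le\sqrt{T-r}\,\|f\|$.
In particular, $f$ is continuous on $[s,T]$.
For $f=w^s$ we write $-c_s$ for the constant.
For $s\le\tau<T$ define
\begin{equation}\label{eq:btheta}
b(\tau,s)=\frac1{a_\tau}\int_\tau^Tk(t,s)\varphi(t,\tau)\,dt,\qquad
\theta_\tau=\frac1{a_\tau}\Big(c_\tau+\int_\tau^T\ell_t\varphi(t,\tau)\,dt\Big).
\end{equation}

\begin{lemma}\label{le:fb}
Let the book be regular.
\begin{enumerate}[(i)]
\item For $\tau<T$, the functions $\varphi$, $b$ and $\theta$ are continuous.
Moreover, $\varphi$ and $b$ are bounded and $\theta$ is bounded below.
For $\tau$ close to $T$, we have $\theta_\tau>0$ and $\varphi(\cdot,\tau)>0$ on $[\tau,T)$.
\item For $z\in\{0,1\}$, the minimizer $f$ satisfies
\begin{equation}\label{eq:fb}
f_\tau=-\theta_\tau(If)_\tau-z\,b(\tau,s)-\int_s^\tau b(\tau,r)f_r\,dr,\quad\tau\in[s,T).
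\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\chi^\tau=-\mathsf A_\tau^{-1}\Pi_\tau K(\cdot,\tau)$ we have $w^\tau=\chi^\tau+(1+\int\chi^\tau)\xi^\tau$.
So $\tau\mapsto w^\tau\in L^2$ is continuous.
Comparison with the constant rate gives $\|w^\tau\|^2\le C/(T-\tau)$.
Consequently,
\[
\int_\tau^T|w^\tau_t|\,dt\le C,\qquad\varphi(t,\tau)^2\le C\frac{T-t}{T-\tau},\qquad\int_\tau^T\ell_t|\varphi(t,\tau)|\,dt\le C.
\]
Multiplying the first-order condition for $w^\tau$ by $w^\tau$ and integrating, we get
\[
a_\tau\theta_\tau=\cQ_\tau^\ell(w^\tau)+\int_\tau^TK(t,\tau)w_t^\tau\,dt\ge\frac c{T-\tau}-C,
\]
where we used $\|w^\tau\|^2\ge1/(T-\tau)$.
This proves the continuity statements and the bounds, and it shows that $\theta_\tau\to\infty$ and $c_\tau\to\infty$ as $\tau\uparrow T$.
By \eqref{eq:foc}, $a_tw_t^\tau\le C-c_\tau$.
Hence $w^\tau<0$ on $[\tau,T]$ for $\tau$ close to $T$.

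(ii) Since $F$ is constant and $\int w^\tau=-1$, we have $F(\tau)+\int_\tau^TFw^\tau dt=0$.
For $r\le\tau$, integration by parts gives $K(\tau,r)+\int_\tau^TK(t,r)w_t^\tau dt=a_\tau b(\tau,r)$.
Therefore
\begin{align*}
0={}&a_\tau\Big(f_\tau+z\,b(\tau,s)+\int_s^\tau b(\tau,r)f_r\,dr\Big)+\int_\tau^T\ell_t(If)_t\varphi(t,\tau)\,dt\\
&+\int_\tau^Tf_r\Big(a_rw_r^\tau+K(r,\tau)+\int_\tau^TK(r,t)w_t^\tau\,dt\Big)dr.
\end{align*}
By the first-order condition for $w^\tau$, the last bracket equals $-c_\tau-\int_r^T\ell_t\varphi(t,\tau)\,dt$.
So the second line equals
\[
c_\tau(If)_\tau-\int_\tau^T\ell_t\varphi(t,\tau)\big((If)_t-(If)_\tau\big)dt.
\]
Adding the two lines gives \eqref{eq:fb}.
\end{proof}

Let $R$ be the resolvent of $b$, and define $M$, by
\begin{equation}\label{eq:R}
R(t,s)+\int_s^tb(t,r)R(r,s)\,dr=b(t,s),\qquad M(t,s)=R(t,s)\theta_s.
\end{equation}
Both are deterministic and continuous on $\{0\le s\le t<T\}$.

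\begin{theo}\label{th:crit}
Assume \eqref{eq:A} and let the book be regular.
Then
\begin{equation}\label{eq:ode}
\dot X_t^*=-\theta_tX_t^*+\int_0^tM(t,s)\frac{Z_s}{Z_t}X_s^*\,ds,\quad t\in[0,T).
\end{equation}
If $M\ge0$, then a.s.\ $X^*>0$ on $[0,T)$.
If $\inf|\sigma|>0$ and $M$ takes a negative value, then overshooting is optimal.
\end{theo}

\begin{proof}
By \eqref{eq:fb}, the bounded operator $f\mapsto f+\int_0^\cdot b(\cdot,r)f_r\,dr$ on $L^2$ maps $\xi^s$ to $-\theta S(\cdot,s)\one_{[s,T]}$.
By \eqref{eq:u} and \eqref{eq:sve}, it maps the optimal $u$ to $-\theta y^*$.
Inverting the operator gives
\begin{equation}\label{eq:uM}
u_t=-\theta_ty_t^*+\int_0^tM(t,s)y_s^*\,ds,
\end{equation}
which is \eqref{eq:ode}.
If $M\ge0$, then $\dot X^*\ge-\theta X^*$ up to the first zero of $X^*$, so there is no zero before $T$.

Now let $\inf|\sigma|>0$ and suppose that overshooting is not optimal.
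For a bounded Borel function $h$, let $P^h\sim\wt P$ be the measure under which $B-\int h/\sigma\,dt$ is a Brownian motion.
Equations \eqref{eq:state} and \eqref{eq:uM} are linear, with coefficients that are bounded on compact subsets of $[0,T)$.
Taking expectations shows that $e_t=E^h[y_t^*]\ge0$ solves
\begin{equation}\label{eq:mean}
e_t'=(h_t-\theta_t)e_t+\int_0^tM(t,s)e_s\,ds,\qquad e_0=x.
\end{equation}
Every strictly positive $C^1$ function on an interval $[0,t_0]$, $t_0<T$, that starts at $x$ arises in this way, because we can solve \eqref{eq:mean} for $h$.

Assume that $M$ takes a negative value.
By continuity, $M(t_0,s_0)<0$ for some $0<s_0<t_0<T$.
Choose a strictly positive $f\in C^1[0,t_0]$ with $f_0=x$ and $\int_0^{t_0}M(t_0,s)f_s\,ds<0$.
Choose strictly positive $C^1$ functions $f^j\le f$ with $f^j=f$ on $[0,t_0-1/j]$ and $f^j_{t_0}\to0$.
Let $h^j$ produce $f^j$ on $[0,t_0]$ and vanish afterwards.
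By Gronwall's lemma, the corresponding solutions of \eqref{eq:mean} converge on $[t_0,T)$ to the solution of
\[
e_t'=-\theta_te_t+\int_0^{t_0}M(t,s)f_s\,ds+\int_{t_0}^tM(t,s)e_s\,ds,\qquad e_{t_0}=0.
\]
This limit is nonnegative, yet $e'_{t_0}<0$, a contradiction.
\end{proof}

\subsection{Kernels that exclude overshooting}

\begin{theo}\label{th:log}
Let $G(t,s)=g(t-s)$, where $g\colon(0,\infty)\to[0,\infty)$ is $C^1$ and integrable at $0$, and $-g'$ is strictly positive, nonincreasing and log-convex.
Let $\bg$ be nondecreasing and convex.
Then \eqref{eq:A} holds, and overshooting is not optimal.
If the book is regular, then a.s.\ $X^*>0$ on $[0,T)$.
\end{theo}

We add three comments.
\begin{enumerate}[(a)]
\item The horizon and the bounded functions $\eta,\lambda\ge0$ are arbitrary, and $\sigma$ enters the assumptions only through $\mu-\sigma^2$.
Every nonconstant completely monotone $g$ that is integrable at $0$ qualifies.
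Examples are $t^{-\alpha}$ with $\alpha\in(0,1)$ and $(1+t)^{-\alpha}$ with $\alpha>0$.

\item One cannot strengthen the conclusion to monotonicity of $X^*$, which holds for constant depth in \cite{ASS,GSS}.
In a regular book with $\inf|\sigma|>0$, the proof below gives $M>0$.
The construction in the proof of Theorem~\ref{th:crit} then yields $E^{h^j}[u_{t_0}]>0$ for large $j$, so purchases occur with positive probability.

\item For exponential decay and $\eta=\lambda=0$, the result of \cite{AKU} needs no monotonicity or convexity of $\bg$.
That case is therefore not fully contained in Theorem~\ref{th:log}.
\end{enumerate}

We start with a lemma that needs only convexity.
For kernels we write $(f\circ h)(t,s)=\int_s^tf(t,r)h(r,s)\,dr$.

\begin{lemma}\label{le:convex}
Let the book be regular, with $G(t,s)=g(t-s)$ and $\bg$ as in Lemma~\ref{le:A}(ii), and let $\kappa=-g'$ be Lipschitz.
For $s\le t<T$ put
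\begin{gather*}
\vartheta_t=\theta_t+b(t,t),\qquad U(t,s)=\exp\Big(-\int_s^t\vartheta_r\,dr\Big),\\
n(t,s)=\frac1{a_t}\int_t^T\big(\bg_s'\kappa(r-s)-\bg_s\kappa'(r-s)\big)\varphi(r,t)\,dr.
\end{gather*}
Then $U$ and $n$ are bounded, $n\ge0$, and
\begin{equation}\label{eq:adj}
\varphi=U+\varphi\circ n\circ U.
\end{equation}
Moreover, $\varphi(t,s)>0$ and $S(t,s)>0$ for $s\le t<T$, and $c_\tau\ge0$ for $\tau<T$.
\end{lemma}

\begin{proof}
We fix bounded versions $\bg'\ge0$ and $\kappa'\le0$ of the derivatives.
Boundedness of $U$ and $n$ follows from Lemma~\ref{le:fb}(i).
The function $b(t,\cdot)$ is Lipschitz with derivative $n(t,\cdot)$.
Integrating by parts in \eqref{eq:fb}, with $z=1$ and with $z=0$, we obtain
\begin{equation}\label{eq:two}
\partial_t\varphi=-\vartheta_t\varphi+n\circ\varphi,\qquad\partial_tS=-\vartheta_tS+b+n\circ S,
\end{equation}
where $\varphi(s,s)=S(s,s)=1$.
Thus $\varphi=U+U\circ n\circ\varphi$.
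The uniformly convergent Neumann series $\varphi=U+U\circ n\circ U+\cdots$ gives \eqref{eq:adj}.

Put $\nu(r)=\sup_t\varphi(t,r)^-$.
The bracket in the definition of $n$ is bounded and nonnegative, so $n(r,s)\ge-C\nu(r)$.
As $\varphi$ and $n$ are bounded, it follows that $\varphi(t,r)n(r,s)\ge-C\nu(r)$.
Now \eqref{eq:adj} gives $\nu(\tau)\le C\int_\tau^T\nu(r)\,dr$, and hence $\nu=0$.
Therefore $n\ge0$, $b\ge0$ and $\varphi\ge U>0$.
By \eqref{eq:two}, also $S\ge U>0$.

Finally, evaluate \eqref{eq:foc} for $w^\tau$ at $t=T$ and integrate by parts:
\[
c_\tau=-a_Tw_T^\tau+\int_\tau^T\varphi(r,\tau)\,d_rK(T,r).
\]
Here $w_T^\tau\le0$, because $\varphi(\cdot,\tau)$ is nonnegative and vanishes at $T$.
Since $K(T,r)=\bg_rg(T-r)$ is nondecreasing in $r$, we get $c_\tau\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:log}]
Condition \eqref{eq:A} holds by Lemma~\ref{le:A}(ii).
In Steps 1 and 2 we assume that the book is regular and that $\kappa=-g'$ is Lipschitz.
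Lemma~\ref{le:convex} and \eqref{eq:btheta} then give $b>0$ and $\theta\ge0$.
Since $\bg$ and $\kappa$ are convex, we can take monotone versions of their derivatives, and then
\begin{equation}\label{eq:nmon}
s\mapsto n(t,s)\text{ is nonnegative and nondecreasing.}
\end{equation}

\textbf{1.} We show that, for $0\le s<s'<T$,
\begin{equation}\label{eq:ratio}
t\mapsto b(t,s)/b(t,s')\text{ is nondecreasing on }[s',T).
\end{equation}
Fix $\varkappa>0$ and put, on $[s',T]$,
\[
f(t)=k(t,s)-\varkappa k(t,s'),\qquad\psi(\tau)=\int_\tau^Tf(t)\varphi(t,\tau)\,dt.
\]
Then $\psi$ is continuous, $\psi(T)=0$, and $\psi(\tau)=a_\tau(b(\tau,s)-\varkappa b(\tau,s'))$.
As $\varkappa$ is arbitrary, it suffices to show that $\psi$ never passes from positive to negative values.

By log-convexity, $k(t,s)/k(t,s')$ is nondecreasing in $t$.
Also, $k(t,s')$ is positive and nonincreasing in $t$.
Consequently,
\begin{equation}\label{eq:f}
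f(t_1)<0\quad\Longrightarrow\quad f(t)\le f(t_1)\text{ for all }t\in[s',t_1].
\end{equation}
From \eqref{eq:adj} and Fubini's theorem,
\[
\psi(\tau)=\int_\tau^TU(t,\tau)\Big(f(t)+\int_t^Tn(r,t)\psi(r)\,dr\Big)dt.
\]
Let $t^*$ be the smallest point of $[s',T]$ such that $\psi\ge0$ on $[t^*,T]$.
If $t^*=s'$, there is nothing to prove.
Otherwise $\psi(t^*)=0$.
For $\tau<t^*<T$, the part of the outer integral over $[t^*,T]$ equals $U(t^*,\tau)\psi(t^*)=0$.
So, whether or not $t^*=T$, we have for $\tau\in[s',t^*)$
\begin{equation}\label{eq:back}
\psi(\tau)=\int_\tau^{t^*}U(t,\tau)\Big(f^*(t)+\int_t^{t^*}n(r,t)\psi(r)\,dr\Big)dt,
\end{equation}
where $f^*(t)=f(t)+\int_{t^*}^Tn(r,t)\psi(r)\,dr$.
This is a backward Volterra equation with a bounded nonnegative kernel.
If $f^*$ has a constant sign on an interval $[t,t^*)$, then by iteration $\psi$ has the same sign there.

By the minimality of $t^*$, there are therefore points $t_j\uparrow t^*$ with $f^*(t_j)<0$.
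The integral in the definition of $f^*$ is nonnegative, so $f(t_j)<0$.
Now \eqref{eq:f} and \eqref{eq:nmon} give $f^*(t)\le f^*(t_j)<0$ for $t\in[s',t_j]$.
Thus $f^*<0$ on $[s',t^*)$, and \eqref{eq:back} yields $\psi\le0$ there.
This proves \eqref{eq:ratio}.

\textbf{2.} We show that $R>0$.
Fix $s<T$.
By \eqref{eq:R},
\[
\varrho(t):=\frac{R(t,s)}{b(t,s)}=1-\int_s^t\frac{b(t,r)}{b(t,s)}R(r,s)\,dr.
\]
Suppose that $\varrho$ has a first zero $t_0<T$.
By \eqref{eq:ratio}, $b(t_0,r)/b(t_0,s)\le b(t,r)/b(t,s)$ for $s\le r\le t\le t_0$.
Hence, for $t\in[s,t_0]$,
\[
\varrho(t)=\varrho(t)-\varrho(t_0)\le\int_t^{t_0}\frac{b(t_0,r)}{b(t_0,s)}R(r,s)\,dr\le C\int_t^{t_0}\varrho(r)\,dr,
\]
where $C$ may depend on $s$ and $t_0$.
Gronwall's lemma gives $\varrho(s)\le0$, which contradicts $\varrho(s)=1$.
So $R>0$ and $M\ge0$, and Theorem~\ref{th:crit} shows that $X^*>0$ on $[0,T)$.

\textbf{3.} We remove the Lipschitz assumption in a regular book.
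Up to the last sentence, Steps 1 and 2 concern the deterministic problem only, and they hold for every $\ell\in\cC$.
Keep $\ell$ fixed and replace $g$ by $g_j=g(\cdot+1/j)$, which satisfies the hypotheses and has a Lipschitz derivative.
Then $g_j\to g$ in $C^1[0,T]$.
So the operators $\mathsf A_\tau$ converge in norm, each $w^\tau$ converges in $L^2$, and $\varphi$, $b$ and $c_\tau$ converge pointwise.
In the limit, $\varphi\ge0$ and $c_\tau\ge0$.
Since $\varphi(\tau,\tau)=1$ and $k>0$, we again have $b>0$ and $\theta\ge0$, and \eqref{eq:ratio} passes to the limit.
Step~2 now applies unchanged.
If $\inf|\sigma|>0$, then $\ell\ge\sigma^2p>0$, so $\theta>0$ and $M>0$.

\textbf{4.} We treat the general case.
Fix $\delta>0$ and let $X^\delta$ minimize $J^\delta$.
Choose continuous $\eta_j$ with $\delta\le\eta_j\le C$ and $\eta_j\to\eta+\delta$ a.e.
The book with $g_j$ and $\eta_j$ is regular, so its costs $J_j$ have a nonnegative minimizer $X^j$.
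We use the same letters for the associated bilinear forms.
The first-order conditions for $X^j$ and $X^\delta$ give
\[
\frac{\delta\gamma_0}2\,\wt E\|u^j-u^\delta\|^2\le J_j(X^j-X^\delta)=(J^\delta-J_j)(X^\delta,X^j-X^\delta).
\]
We have $g_j\to g$ in $L^1(0,T)$ and $\wt E\|(\eta+\delta-\eta_j)u^\delta\|^2\to0$.
So the right-hand side is at most $o(1)\,(\wt E\|u^j-u^\delta\|^2)^{1/2}$.
Hence $u^j\to u^\delta$, and by \eqref{eq:JQ} we get $X^\delta\ge0$.
As $\delta\downarrow0$, the strategies $X^\delta$ are minimizing for $J$.
Therefore $X^*\ge0$ a.e.
\end{proof}

\subsection{Two causes of overshooting}

\begin{propo}\label{pr:over}
Assume \eqref{eq:A}, let the book be regular, and let $\inf|\sigma|>0$.
Overshooting is optimal in each of the following cases.
\begin{enumerate}[(i)]
\item (Self-excitation.) $\partial_tG(T,T)>0$.
\item (Finite memory.) The assumptions of Lemma~\ref{le:convex} hold, and for some $L\in(0,T)$ we have $g'<0$ on $[0,L)$ and $g'=0$ on $[L,\infty)$.
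\end{enumerate}
\end{propo}

Case (i) is the counterpart of negative resilience close to $T$ in \cite{AKU}.
For a convolution kernel it means $g'(0)>0$.
An example for (ii) is $g(t)=((1-t/L)^+)^2$.
In this case the impact of a trade never grows, and by Lemma~\ref{le:convex} the expected position $xS(t,0)$ is positive on $[0,T)$.
The same lemma shows that there is no overshooting when $\sigma=0$.
So neither the kernel nor the random depth has to cause overshooting on its own for the two together to do so.

\begin{proof}
By Theorem~\ref{th:crit}, we need a negative value of $M$.

(i) We have $k<0$ near $(T,T)$.
By Lemma~\ref{le:fb}(i), $b(t,t)<0$ and $\theta_t>0$ for $t$ close to $T$.
Thus $M(t,t)=b(t,t)\theta_t<0$.

(ii) We have $p_s\ge c\|\xi^s\|^2>0$, so $\ell>0$, and Lemma~\ref{le:convex} gives $\theta>0$.
By \eqref{eq:btheta}, $b(t,s)>0$ if $t-s<L$, and $b(L,0)=0$.
Hence $R(0,0)>0$, and by \eqref{eq:R},
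\[
R(L,0)+\int_0^Lb(L,r)R(r,0)\,dr=0.
\]
This is impossible if $R(\cdot,0)\ge0$ on $[0,L]$.
\end{proof}

\section{Case studies}\label{sec:cs}

\subsection{A case study with exponential decay}

As a check, which is not used elsewhere, we recover the formulas of \cite{AKU} for deterministic coefficients.
Take the setting of Lemma~\ref{le:A}(i) with $\eta=\lambda=0$ and $m=\mu-\sigma^2$.
By \eqref{eq:exp}, the deterministic problem has the scalar state $H=Iu-d/\bg$ and the control $d$.
With the feedback $d=-\bg\beta H$, its Riccati equation is
\[
-p'=\min_\beta\big\{(2\rho+m)\bg\beta^2+\ell(1-\beta)^2-2(\rho+m)\beta p\big\},\qquad p_T=\bg_T.
\]
Inserting $\ell=\sigma^2p$ and $p=2\bg Y$ gives
\[
-Y'=\mu Y-(\rho+\mu)\beta Y,\qquad\beta=\frac{(\rho+\mu)Y}{\sigma^2Y+\frac12(2\rho+m)},\qquad Y_T=\frac12.
\]
This is the characteristic BSDE of \cite{AKU}.
The schedules are $S(t,s)=(1-\beta_t)\exp(-\int_s^t\beta(\rho+m)\,dr)$.
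Solving \eqref{eq:sve} shows that $X^*$ equals $x(1-\beta)$ times the stochastic exponential of $-\int\beta\sigma\,dW-\int\beta(\rho+m)\,dt$, which is the strategy found there.

\subsection{A case study with a long horizon}

\begin{propo}\label{pr:long}
Let $G(t,s)=g(t-s)$ with $g$ as in Lemma~\ref{le:A}(ii) and $g(\infty)=0$.
Let $\sigma\ne0$ and $\eta\ge0$ be constants, and let $\mu=\sigma^2$ and $\lambda=0$.
Put
\[
\Psi(\omega)=\eta\omega^2+2\int(1-\cos\omega r)\,g''(dr).
\]
As $T\to\infty$, the minimal costs decrease to $\frac12\gamma_0p_\infty x^2$, where $p_\infty$ is the unique positive solution of
\begin{equation}\label{eq:szego}
\frac{\sigma^2}\pi\int_0^\infty\log\Big(1+\frac{\Psi(\omega)}{\sigma^2p_\infty}\Big)\frac{d\omega}{\omega^2}=1.
\end{equation}
\end{propo}

\begin{proof}
We may take $\gamma_0=1$.
For a constant $l>0$ put
\[
\Lambda(l)=\frac1\pi\int_0^\infty\log(1+\Psi/l)\,\omega^{-2}d\omega.
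\]
Integrability of $g$ at $0$ gives $\int(r\wedge r^2)\,g''(dr)<\infty$.
Hence $\Psi\le C(1+\omega^2)$ and $\int_0^1\Psi\omega^{-2}d\omega<\infty$.
Also $\Psi>0$ a.e.
So $\Lambda$ is finite, continuous, and strictly decreasing from $\infty$ to $0$, and \eqref{eq:szego} has a unique solution.

\textbf{1.} We solve the deterministic problem on the half-line by the Wiener--Hopf method; see \cite[Chapter~II]{Gar} for the facts on Hardy spaces.
Let $u\in L^2(0,\infty)$ have compact support and integral $-1$.
Put $y_t=-\int_t^\infty u$ and $\hat u(z)=\int_0^\infty e^{izt}u_t\,dt$.
We claim that
\begin{equation}\label{eq:WH}
\inf_u\Big\{\cQ(u)+l\int_0^\infty y_t^2\,dt\Big\}=l\Lambda(l).
\end{equation}
By \eqref{eq:q} and Plancherel's theorem, the expression in braces equals
\[
\frac1{2\pi}\int_\R\big(\Psi|\hat u|^2+l|1+\hat u|^2\big)\,\omega^{-2}d\omega.
\]
Let $h$ be the outer function in the upper half-plane with $|h|^2=1+\Psi/l$ on $\R$ and
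\[
h(ir)=\exp\Big(\frac r{2\pi}\int_\R\frac{\log(1+\Psi/l)}{\omega^2+r^2}\,d\omega\Big),\quad r>0.
\]
Then $|h(z)|\le C|z+i|$, and on $\R$
\[
\Psi|\hat u|^2+l|1+\hat u|^2=l|1+h\hat u|^2-2l\re\big((h-1)\hat u\big).
\]
Divide by $2\pi(\omega^2+r^2)$ and integrate.
Since $(h-1)\hat u/(z+i)$ lies in the Hardy space $H^2$, the Poisson formula applies, and the last term contributes $-l(h(ir)-1)\hat u(ir)/r$.
This tends to $l\Lambda(l)$ as $r\downarrow0$.
By monotone convergence, the expression in braces equals
\[
l\Lambda(l)+\frac l{2\pi}\int_\R\Big|\frac{1+h\hat u}\omega\Big|^2d\omega.
\]
The function $(1+h\hat u)/z$ is of Smirnov class and has square integrable boundary values, so it lies in $H^2$.
Replacing $u$ by $u+f'$, with $f\in C_c^\infty(0,\infty)$, adds $-ih\hat f$ to it.
The $H^2$-norm of $h\hat f$ is bounded by a multiple of the $W^{1,2}$-norm of $f$.
So the closure of the functions $h\hat f$ contains $e^{isz}h(z)/(1-iz)^2$ for all $s\ge0$, which come from the translates of $te^{-t}$.
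As $h/(1-iz)^2$ is outer, these functions span $H^2$ by the Beurling--Lax theorem \cite{Lax}.
Real $f$ suffice, because $h$ and $\hat u$ are conjugate symmetric.
Hence the last integral can be made arbitrarily small, which proves \eqref{eq:WH}.

\textbf{2.} Let $p(T)$ be the value $p_0$ for the horizon $T$.
The iteration in the proof of Theorem~\ref{th:char} and time homogeneity give $p_s=p(T-s)$.
By Theorem~\ref{th:main}(i), $p(T)$ is nonincreasing, since strategies can be extended by zero.
By \eqref{eq:A} and \eqref{eq:WH}, $(1+1/\eps)\cQ\ge\Lambda(1)$ on $\cU_0$, so $p(T)>0$.

Since $\ell_t\ge\sigma^2p(T)$, equations \eqref{eq:char} and \eqref{eq:WH} give $p(T)\ge\sigma^2p(T)\Lambda(\sigma^2p(T))$.
This means $p(T)\ge p_\infty$.
Put $\bar p=\lim_{T\to\infty}p(T)$.
Insert a fixed compactly supported $u$ into \eqref{eq:char}, let $T\to\infty$, and then minimize over $u$.
We obtain $\bar p\le\sigma^2\bar p\,\Lambda(\sigma^2\bar p)$, which means $\bar p\le p_\infty$.
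\end{proof}

For $g(t)=e^{-\rho t}$ with $\rho>0$ and $\eta=0$, equation \eqref{eq:szego} gives $p_\infty=2\sigma^2/(2\sigma^2+\rho)$.
This is twice the positive rest point of the equation for $Y$ in the previous subsection.

\subsection{A case study with power-law decay}

With exponential decay, diffusive depth leads to optimal strategies of infinite variation, see \cite{AKUcadlag,AKU}.
With a singular power law this does not happen, even without instantaneous costs.

\begin{propo}\label{pr:power}
Let $G(t,s)=(t-s)^{-\alpha}$ with $\alpha\in(0,1)$.
Let $\sigma\ne0$ be constant, and let $\mu=\sigma^2$, $\eta=\lambda=0$ and $x>0$.
Then $X^*\in\cA(x)$, so $X^*$ is absolutely continuous, and a.s.\ $X^*\ge0$ on $[0,T]$.
Moreover,
\[
\lim_{T\to\infty}J(X^*)=\frac{\Gamma(1-\alpha)\sin(\pi\alpha/2)}{\sin^{1+\alpha}\big(\pi/(1+\alpha)\big)}\;\gamma_0\,|\sigma|^{2\alpha}x^2.
\]
\end{propo}

\begin{proof}
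Take $\gamma_0=1$ and put $\beta=(1+\alpha)/2\in(\frac12,1)$.
We verify the hypothesis of Theorem~\ref{th:main}(iii).
For $u\in\cU_s$, extend $y=Iu$ by $1$ to the left of $s$ and by $0$ to the right of $T$.
By \eqref{eq:q},
\[
\cQ(u)=[y]^2:=\frac{\alpha(1+\alpha)}2\iint_{\R^2}\frac{(y_t-y_r)^2}{|t-r|^{1+2\beta}}\,dr\,dt.
\]
The minimizer of $\cQ$ on $\cU_s$ is a multiple $u^\circ$ of $((t-s)(T-t))^{\beta-1}$, see \cite{GSS}.
With $y^\circ=Iu^\circ$, scaling gives
\[
\|u^\circ\|^2=\frac C{T-s},\qquad\cQ(u^\circ)=\frac C{(T-s)^\alpha},\qquad0\le y_t^\circ\le C\Big(\frac{T-t}{T-s}\Big)^\beta.
\]
Inserting $u^\circ$ into \eqref{eq:char} and using $p\in\cC$, we obtain $p_s\le C(T-s)^{-\alpha}$.

Replacing $y$ by $y^+$ does not increase $\cQ_s^\ell$.
Since $[y]^2=[y^\circ]^2+[y-y^\circ]^2$, neither does the further replacement of $y$ by $y\wedge y^\circ$.
Hence $0\le S(\cdot,s)\le y^\circ$.
As $\beta\ge\alpha$, it follows that $0\le\ell S(\cdot,s)\le C(T-s)^{-\alpha}$.

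Minimizing sequences are Cauchy for the seminorm $[\,\cdot\,]$.
So $f=y^\circ-S(\cdot,s)$, extended by zero outside $(s,T)$, lies in $W^{\beta,2}(\R)$.
The first-order condition shows that it is a weak solution of $(-\Delta)^\beta f=c\,\ell S(\cdot,s)$ on $(s,T)$.

We use the following consequence of Proposition~1.1 and the interior estimates in Section~2 of Ros-Oton and Serra \cite{RS}.
If $\beta\in(\frac12,1)$, and $f\in W^{\beta,2}(\R)$ vanishes outside $(0,1)$ and solves $(-\Delta)^\beta f=F\in L^\infty$ on $(0,1)$, then $f$ is continuous on $\R$, continuously differentiable on $(0,1)$, and
\[
|f'(t)|\le C\|F\|_\infty(t(1-t))^{\beta-1}.
\]
After rescaling to $(s,T)$, this gives $\|f'\|^2\le C(T-s)$.
Thus $\xi^s=u^\circ-f'$ belongs to $\cU_s$ and satisfies \eqref{eq:xi}.
By Fatou's lemma it is a minimizer.
Hence $X^*\in\cA(x)$ attains the minimal costs, and $X^*\ge0$ by Theorem~\ref{th:log}.

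Finally, $\Psi(\omega)=c_\alpha|\omega|^{1+\alpha}$ with $c_\alpha=2\Gamma(1-\alpha)\sin(\pi\alpha/2)$, and
\[
\int_0^\infty\log(1+\omega^{1+\alpha})\,\frac{d\omega}{\omega^2}=\frac\pi{\sin(\pi/(1+\alpha))}.
\]
So \eqref{eq:szego} reads $\sigma^2\big(c_\alpha/(\sigma^2p_\infty)\big)^{1/(1+\alpha)}=\sin(\pi/(1+\alpha))$.
Solving for $p_\infty$ gives the stated limit.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAS} E.~Abi Jaber, A.~Alfonsi, and G.~Szulda. Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911, 2025.

\bibitem{ALP} E.~Abi Jaber, M.~Larsson, and S.~Pulido. Affine Volterra processes. \emph{Ann. Appl. Probab.}, 29, 2019.

\bibitem{AMP} E.~Abi Jaber, E.~Miller, and H.~Pham. Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation. \emph{Ann. Appl. Probab.}, 31, 2021.

\bibitem{AN} E.~Abi Jaber and E.~Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447, 2022.

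\bibitem{AKUcadlag} J.~Ackermann, T.~Kruse, and M.~Urusov. C\`adl\`ag semimartingale strategies for optimal trade execution in stochastic order book models. \emph{Finance Stoch.}, 25, 2021.

\bibitem{AKU} J.~Ackermann, T.~Kruse, and M.~Urusov. Self-exciting price impact via negative resilience in stochastic order books. arXiv:2112.03789, 2021.

\bibitem{AKULQ} J.~Ackermann, T.~Kruse, and M.~Urusov. Reducing Obizhaeva--Wang type trade execution problems to LQ stochastic control problems. arXiv:2206.03772, 2022.

\bibitem{Alf} A.~Alfonsi. Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758, 2023.

\bibitem{ASS} A.~Alfonsi, A.~Schied, and A.~Slynko. Order book resilience, price manipulation, and the positive portfolio problem. \emph{SIAM J. Financial Math.}, 3, 2012.

\bibitem{BCM} B.~Baude, D.~Challet, and I.~Muni Toke. Optimal execution on Uniswap v2/v3 under transient price impact. arXiv:2601.03799, 2026.

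\bibitem{BGPW} J.-P.~Bouchaud, Y.~Gefen, M.~Potters, and M.~Wyart. Fluctuations and response in financial markets: the subtle nature of `random' price changes. \emph{Quant. Finance}, 4, 2004.

\bibitem{FSU} A.~Fruth, T.~Sch\"oneborn, and M.~Urusov. Optimal trade execution in order books with stochastic liquidity. \emph{Math. Finance}, 29, 2019.

\bibitem{FHX} G.~Fu, U.~Horst, and X.~Xia. Portfolio liquidation games with self-exciting order flow. \emph{Math. Finance}, 32, 2022.

\bibitem{Gar} J.~B.~Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{GSS} J.~Gatheral, A.~Schied, and A.~Slynko. Transient linear price impact and Fredholm integral equations. \emph{Math. Finance}, 22, 2012.

\bibitem{GLS} G.~Gripenberg, S.-O.~Londen, and O.~Staffans. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{HW} Y.~Hamaguchi and T.~Wang. Linear-quadratic stochastic Volterra controls II: optimal strategies and Riccati--Volterra equations. \emph{ESAIM Control Optim. Calc. Var.}, 30, 2024.

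\bibitem{HK} U.~Horst and E.~Kivman. Optimal trade execution under small market impact and portfolio liquidation with semimartingale strategies. arXiv:2103.05957, 2021.

\bibitem{Kal} T.~Kaluza. \"Uber die Koeffizienten reziproker Potenzreihen. \emph{Math. Z.}, 28, 1928.

\bibitem{Lax} P.~D.~Lax. Translation invariant spaces. \emph{Acta Math.}, 101, 1959.

\bibitem{OW} A.~A.~Obizhaeva and J.~Wang. Optimal trading strategy and supply/demand dynamics. \emph{J. Financial Markets}, 16, 2013.

\bibitem{Rog} L.~C.~G.~Rogers. Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.}, 47, 1983.

\bibitem{RS} X.~Ros-Oton and J.~Serra. The Dirichlet problem for the fractional Laplacian: regularity up to the boundary. \emph{J. Math. Pures Appl.}, 101, 2014.

\bibitem{Won} W.~M.~Wonham. On a matrix Riccati equation of stochastic control. \emph{SIAM J. Control}, 6, 1968.

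\end{thebibliography}

\end{document}
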